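\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}

\title{How many low-degree tests does it take to optimize AUC?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n_+$ positive and $n_-$ negative samples in $\R^d$, the AUC-opt method of Zhou and Skiena maximizes the Area Under the ROC Curve (AUC) over linear classifiers at cost $\cO((n_+n_-)^{d-1}\log(n_+n_-))$. We ask how much of this cost is necessary. We work with algebraic decision trees: the inputs are real, $d\ge2$ is fixed, and only sign tests of polynomials are counted.

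For $n$ samples with a bounded class ratio, we prove that the optimal number of tests of degree at most $d$ is $\Theta(n^d)$. No smaller degree can solve the problem. The lower bound is unconditional, holds for randomized trees, and allows every test to involve all samples. The matching tree, which is nonuniform, only compares pairs of determinants.

AUC-opt relies on a weaker test, the sign of a single determinant of positive-minus-negative differences. We prove that $\Omega((n_+n_-)^{d-1})$ such tests are necessary for all class sizes, and that $\cO((n_+n_-)^{d-1}+n\log n)$ suffice. So with these tests at most a logarithm can be saved, while general tests of the same degree lower the exponent for balanced classes from $2d-2$ to exactly $d$.
\end{abstract}

\section{Introduction}

The AUC of a score function is the fraction of positive-negative pairs that it ranks correctly \citep{hanley}. To study whether maximizing it is worthwhile, \citet{zhou} gave an exact method for linear scores, AUC-opt. In the plane it sorts the slopes of the $n_+n_-$ differences between a positive and a negative sample. In $\R^d$ it projects along $d-2$ of these differences in every possible way and solves the resulting planar problems. On $n$ balanced samples the cost is of order $n^{2d-2}\log n$, which is already $n^4\log n$ in $\R^3$.

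The $n_+n_-$ differences are described by only $dn$ numbers, so one may hope to do much better. The same fact makes lower bounds hard to prove. The usual tool \citep{benor} counts connected components of the set of yes-instances or no-instances. Here there are only $2^{\cO(n\log n)}$ of them, so that tool cannot give more than $\Omega(n\log n)$.

We prove polynomially larger bounds, and match them, for two natural classes of tests. The first class consists of \emph{orientation tests}, which are signs of determinants of positive-minus-negative differences and coordinate vectors. Up to the choice of axes in the final plane, these are the slope comparisons that dominate the cost of AUC-opt. The second class consists of \emph{all} polynomials of degree at most $d$. Write $\nu=\min(n_+,n_-)$. Our contributions for fixed $d\ge2$, collected in Table~\ref{tab}, are as follows.

\begin{itemize}
\item Every tree with tests of degree at most $d$ has depth $\Omega(\nu^d+n^{d-1})$, even if it is randomized and only decides whether a given AUC is attainable. Tests of smaller degree cannot solve the problem. For degree $\Delta$ with $d<\Delta<2d$, we obtain $\Omega(\nu^{2d-\Delta})$.

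\item There is a tree of depth $\cO(n^d)$ whose tests have degree at most $d$. Hence the optimal depth at this degree is $\Theta(n^d)$ whenever the class ratio is bounded.

\item Orientation tests alone require depth $\Omega((n_+n_-)^{d-1})$, and they achieve $\cO((n_+n_-)^{d-1}+n\log n)$. For balanced classes in $\R^3$, one thus needs $\Theta(n^4)$ signs of determinants but only $\Theta(n^3)$ comparisons between determinants.
\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal depth of decision trees for linear AUC optimization in fixed dimension $d\ge2$.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Tests & Class sizes & Depth & Theorems\\
\midrule
degree $<d$ & any & no tree exists & \ref{thm:skew}\\
orientation & any ($\nu\ge\log n$ if $d=2$) & $\Theta((n_+n_-)^{d-1})$ & \ref{thm:orient}, \ref{thm:sort}\\
degree $\le d$ & $\nu=\Omega(n)$ & $\Theta(n^d)$ & \ref{thm:main}, \ref{thm:upper}\\
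degree $\le d$ & $\nu=\cO(1)$, with $d\ge3$ & $\Theta(n^{d-1})$ & \ref{thm:skew}, \ref{thm:sort}\\
degree $\le\Delta$, where $d<\Delta<2d$ & any & $\Omega(\nu^{2d-\Delta})$ & \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Our upper bounds also hold for algebraic computation trees. In particular, the statement in Theorem~2 of \citet{zhou} that $n_+n_-\log(n_+n_-)$ is tight in that model fails when both classes grow (Corollary~\ref{cor}).

These results concern depth rather than running time. The trees we construct are nonuniform. The lower bounds concern real inputs and the stated classes of tests. They need inputs of high precision, because integer coordinates of $b$ bits can be read completely with $\cO(nb)$ linear tests.

\subsection{Related Work}

\noindent\textbf{Exact optimization and its hardness.} With one negative sample, linear AUC optimization is the open hemisphere problem of \citet{johnson}. \citet{zhou} use this to prove NP-completeness when $d$ varies. For fixed $d$, \citet{munteanu} show that finding a minimum-error affine halfspace in $\R^d$ takes $\Omega(n^d)$ sidedness queries, building on the bound for affine degeneracy of \citet{seidel} and \citet{hull}. After homogenization this corresponds to the exponent $d-1$ in our setting, for orientation tests only. \citet{munteanu} also give conditional bounds. The refutation of the 3SUM hypothesis \citep{alman} and of several related hypotheses \citep[see][]{fischer} is a reason to seek unconditional ones. We know of no earlier unconditional bound for AUC optimization that grows with the number of pairs, and of none beyond $n\log n$ against general tests of degree $d$.

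\smallskip\noindent\textbf{Adversary arguments.} Our lower bounds follow the plan of \citet{seidel}: find one input with many tuples, each of which can be collapsed almost unnoticed. \citet{linear} used it to prove that $r$-SUM needs $\Omega(n^{\lceil r/2\rceil})$ linear tests on $r$ variables. \citet{ailon} brought in error-correcting codes and allowed somewhat wider tests. Lemma~\ref{lem:exp} is built on their ideas of moment conditions, codes and quadratic perturbations. Those bounds restrict the number of variables in a test. We drop this restriction by placing the construction in the \emph{exponents} of the coordinates, so that the sign of a test is that of its leading term. Leading terms have been used before to bound algebraic trees, for instance by \citet{gkms}. The curve in Theorem~\ref{thm:skew} is from \citet{hull}.

\smallskip\noindent\textbf{Shallow decision trees.} \citet{fredman} showed how to sort with linearly many comparisons when few orders are possible. The planar case of Theorem~\ref{thm:sort} is a direct application, as observed for line arrangements by \citet{steiger}. \citet{klm} infer the signs of many integer linear forms from a few comparisons. Once the right coordinates are chosen, their theorem gives depth $\cO(n^d\log^2n)$ for our problem. Theorem~\ref{thm:upper} uses their pigeonhole lemma and removes both logarithms. See \citet{cardinal} for other algebraic degeneracy problems.

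\subsection{Paper outline and notations}

\S\ref{sec:prelim} defines the model. \S\ref{sec:lower} proves the lower bounds, \S\ref{sec:upper} constructs the matching trees, and \S\ref{sec:end} concludes. A dataset $\cD$ consists of positive samples $\bm x_1^+,\dots,\bm x_{n_+}^+$ and negative samples $\bm x_1^-,\dots,\bm x_{n_-}^-$ in $\R^d$, with repetitions allowed. We write $n=n_++n_-$ and $\nu=\min(n_+,n_-)\ge1$, and $\cK$ is the list of all differences $\bm x_i^+-\bm x_j^-$. The coordinate vectors are $\bm e_1,\dots,\bm e_d$, an all-ones vector is $\bm 1$, and $[r]=\{1,\dots,r\}$. Hidden constants depend only on $d$, and $n$ is assumed large in terms of $d$.

\section{Preliminaries}\label{sec:prelim}

\begin{problem}[Linear AUC Optimization (LAO), \citealp{zhou}]
The \emph{loss} of $\bm w\in\R^d$ is the number of pairs $(i,j)$ with $\bm w^\top\bm x_i^+\le\bm w^\top\bm x_j^-$. Find the minimum loss $\opt(\cD)$. The best AUC is then $1-\opt(\cD)/(n_+n_-)$.
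\end{problem}

\begin{definition}[Algebraic decision tree]
Fix $d,n_+,n_-$. A \emph{test} is a real polynomial in the $dn$ coordinates of the samples. A \emph{tree} is a finite ternary tree whose internal nodes branch on the sign of a test and whose leaves carry answers. It has \emph{degree} $\Delta$ if all its tests have degree at most $\Delta$. A \emph{randomized tree} is a distribution on finitely many trees that answers correctly with probability at least $2/3$ on every dataset. Its depth is the largest depth of these trees.
\end{definition}

\begin{definition}[Orientation and comparison tests]
An \emph{orientation test} is a polynomial $\det(\bm u_1,\dots,\bm u_d)$, where each $\bm u_l$ is a member of $\cK$ or a coordinate vector. Let $\cF$ be the set of these polynomials. A \emph{comparison test} is a difference $f-f'$ with $f,f'\in\cF$.
\end{definition}

Both kinds of tests have degree at most $d$. The set $\cF$ contains $0$, is closed under negation, and has at most $n^{2d}$ members.

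All our lower bounds come from the next lemma. They therefore hold already for deciding whether $\opt(\cD)\le\theta$, for one threshold $\theta$ depending on the parameters of the theorem. Given datasets $\cD_0$ and $\cD_T$, we say that a test \emph{notices} $T$ if its signs on the two datasets differ.

\begin{lemma}\label{lem:fool}
Fix a class of tests, a threshold $\theta$, a nonempty finite set $\cT$ and a number $\kappa$. Suppose that for every finite set of tests from the class there are datasets $\cD_0$ and $\cD_T$ $(T\in\cT)$ such that $\opt(\cD_T)\le\theta<\opt(\cD_0)$ for all $T$, and each of these tests notices at most $\kappa$ members of $\cT$. Then a randomized tree that uses the class and decides whether $\opt(\cD)\le\theta$ has a depth $D$ with $3\kappa D\ge|\cT|$.
\end{lemma}

\begin{proof}
Apply the hypothesis to all tests that occur in the randomized tree. For each $T$, with probability at least $1/3$ the chosen tree is correct on both $\cD_0$ and $\cD_T$. In that case a test on the path of $\cD_0$ notices $T$. The tests on this path notice at most $\kappa D$ members in total. Now take expectations.
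\end{proof}

The upper bounds use two known facts.

\begin{lemma}[\citealp{warren,pollack}]\label{lem:signs}
A list of $s\ge N$ polynomials of degree at most $d$ in $N$ real variables takes at most $(Cds/N)^N$ different sign vectors, where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[\citealp{fredman}]\label{lem:fredman}
If the order of $N$ items, with ties allowed, is known to belong to a family $\Gamma$, then it can be found with at most $\log_2|\Gamma|+3N$ three-way comparisons.
\end{lemma}

Fredman states the bound $\log_2|\Gamma|+2N$ for orders without ties. To get the version above, break ties by index and then compare neighbors.

Call the vector of signs of all comparison tests on $\cD$ the \emph{type} of $\cD$. By Lemma~\ref{lem:signs} there are $2^{\cO(n\log n)}$ types.

\section{Lower bounds for LAO}\label{sec:lower}

\subsection{General tests and two large classes}

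\begin{theorem}\label{thm:main}
Let $2\le d\le\Delta<2d$ and $\nu\ge2d(d+1)$. Every randomized tree of degree $\Delta$ for LAO in $\R^d$ has depth $\Omega(\nu^{2d-\Delta})$. In particular, degree $d$ requires depth $\Omega(\nu^d)$.
\end{theorem}

The idea is the following. Let $\bm e_{d+1}=\bm e_1$, and take positive numbers $a_i,b_i$. A vector $\bm w\ne\bm0$ can tie the sample $a_i\bm e_i$ with the sample $b_i\bm e_{i+1}$ for all $i\in[d]$ exactly when $\prod_ia_i=\prod_ib_i$. We give each of these $2d$ numbers $m$ possible values, all powers of a large number $t$. We choose the exponents so that many such equations can be made true one at a time, while the order of all monomials of degree at most $\Delta$ hardly changes.

Set
\[
k=2d-\Delta\in[d],\qquad m=\Big\lfloor\frac{\nu}{2d(d+1)}\Big\rfloor,\qquad I=\{0,\dots,m-1\}.
\]
An \emph{array} $z=(z_{j,s})$ has rows $j\in[2d]$ and columns $s\in I$. An integer array is \emph{short} if its positive entries sum to at most $\Delta$ and its negative entries sum to at least $-\Delta$. Let $\sigma_j=1$ for $j\le d$ and $\sigma_j=-1$ for $j>d$. Define the moment vectors $M_0(z),M_1(z),M_2(z)\in\R^{2d}$ by
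\[
M_r(z)_j=\sigma_j\sum_{s\in I}z_{j,s}\,s^r\qquad(\text{with }0^0=1).
\]
For $T\in I^{2d}$, let $z(T)$ be the short array with entry $\sigma_j$ at $(j,T_j)$ for each $j$, and zeros elsewhere. Its moment vectors are $\bm1$, $T$ and $T^2$, where squares are taken entrywise.

\begin{lemma}[The exponents]\label{lem:exp}
There is a set $\cT\subseteq I^{2d}$ of size $\Omega(m^k)$ in which any two distinct members agree in fewer than $k$ positions, and there are integer arrays $\lambda_0$ and $\lambda_T$ $(T\in\cT)$, such that the following hold for every $T\in\cT$ and every short $z$.
\begin{enumerate}
\item[(a)] $\ip{\lambda_T}{z(T)}=0$.
\item[(b)] If $\ip{\lambda_0}{z}=0$, then $M_0(z)=M_1(z)=\bm0$ and $\ip{\lambda_T}{z}=0$.
\item[(c)] If $\ip{\lambda_0}{z}>0\ge\ip{\lambda_T}{z}$, then $z_{j,T_j}=1$ for at least $k$ rows $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_l$ be the space of vectors $(P(1),\dots,P(2d))$, where $P$ is a real polynomial of degree less than $l$. A vector of $C_l$ with $l$ zero entries is $\bm0$. Put $\cT=C_k\cap I^{2d}$, so distinct members agree in fewer than $k$ positions. Every $P$ of degree less than $k$ with integer coefficients in $[0,\,m/(k(2d)^{k-1}))$ gives a member, so $|\cT|=\Omega(m^k)$. The vector $T^\circ=(1,0,\dots,0)$ is not in $C_k$.

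Consider the rational subspace
\[
\cL=\{z:\ M_0(z)\in C_1,\ M_1(z)\in C_k,\ M_2(z)\in C_{2k-1}\}.
\]
For $T\in\cT\cup\{T^\circ\}$, let $\mu_T$ be the array with entries $\sigma_j(s-T_j)^2$. Then
\begin{equation}\label{eq:mu}
\ip{\mu_T}{z}=\sum_{j=1}^{2d}\big(M_2(z)_j-2T_jM_1(z)_j+T_j^2M_0(z)_j\big).
\end{equation}
There are finitely many short arrays. Hence some rational $\lambda\in\cL^\perp$ is orthogonal to no short array outside $\cL$. Scale $\lambda$ so that it is integral and $|\ip{\lambda}{z}|>|\ip{\mu_T}{z}|$ for all short $z\notin\cL$ and all $T\in\cT\cup\{T^\circ\}$. Define
\[
\lambda_T=\lambda+\mu_T,\qquad\lambda_0=\lambda_{T^\circ}.
\]
For short $z\notin\cL$, all these arrays have inner products of the same nonzero sign with $z$, so (b) and (c) hold vacuously.

Now let $z\in\cL$ be short. Then $\ip{\lambda_T}{z}=\ip{\mu_T}{z}$, and $M_0(z)=c\bm1$ for an integer $c$. There are $d$ rows with sum $|c|$, so $d|c|\le\Delta<2d$ and $c\in\{0,1,-1\}$.

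\emph{Case $c=0$.} Every nonzero row has a positive entry, so at least $2d-\Delta=k$ rows are zero. Since $M_1(z)\in C_k$, this forces $M_1(z)=\bm0$. By \eqref{eq:mu}, the value $\ip{\lambda_T}{z}$ is the same for all $T\in\cT\cup\{T^\circ\}$. So (b) holds and (c) is vacuous.

\emph{Case $c=1$.} Call row $j$ \emph{simple} if it has just one nonzero entry, which is then $\sigma_j$. For $j\le d$, the positive entries of row $j$ sum to $1$ if it is simple and to at least $2$ otherwise. For $j>d$, they sum to $0$ if it is simple and to at least $1$ otherwise. So at most $\Delta-d=d-k$ rows are not simple.

The vector $M_2(z)-M_1(z)^2$ lies in $C_{2k-1}$ and vanishes at each simple row. There are at least $d+k\ge2k$ simple rows, so this vector is zero. Equation \eqref{eq:mu} becomes
\begin{equation}\label{eq:square}
\ip{\lambda_T}{z}=\|M_1(z)-T\|_2^2 .
\end{equation}
As $T^\circ\notin C_k$, we get $\ip{\lambda_0}{z}>0$, and (b) is vacuous. If $\ip{\lambda_T}{z}\le0$, then $M_1(z)=T$. At least $k$ of the first $d$ rows are simple, and in each of them $z_{j,T_j}=1$. This is (c).

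\emph{Case $c=-1$.} The previous case applied to $-z$ gives $\ip{\lambda_0}{z}<0$, so (b) and (c) are vacuous.

Finally, $z(T)\in\cL$ for $T\in\cT$, and (a) follows from \eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the hypothesis of Lemma~\ref{lem:fool} with $\theta=2d^2m^2-d$ and $\kappa=\binom{\Delta}{k}$.

\smallskip\noindent\textbf{The datasets.} Take positive parameters $v_{j,s}$ and $\rho$. For $i\in[d]$ write $a_{i,s}=v_{i,s}$ and $b_{i,s}=v_{d+i,s}$. For each $i$ we create two \emph{blocks}, each with $m$ positive and $m$ negative samples indexed by $s\in I$:
\[
\begin{array}{lll}
&\text{positive samples}&\text{negative samples}\\[2pt]
\text{block }2i-1:\quad&(2i-1)\rho\bm1+2a_{i,s}\bm e_i,\quad&(2i-1)\rho\bm1+b_{i,s}\bm e_{i+1},\\[2pt]
\text{block }2i:&2i\rho\bm1+2b_{i,s}\bm e_{i+1},&2i\rho\bm1+a_{i,s}\bm e_i.
\end{array}
\]
All other samples are \emph{anchors}. The negative anchors lie at $\bm0$, and the positive anchors lie at $\rho^2\bm e_1,\dots,\rho^2\bm e_d$. By the choice of $m$ we can put at least $2dm$ anchors at each of these $d+1$ points.

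Let $Q\ge1$ bound the absolute values of all entries of $\lambda_0$ and the $\lambda_T$. Let $t\ge2^d$ be large, and set $\rho=t^{4dQ}$. The dataset $\cD_0$ has $v_{j,s}=t^{(\lambda_0)_{j,s}}$, and $\cD_T$ has $v_{j,s}=t^{(\lambda_T)_{j,s}}$.

\smallskip\noindent\textbf{Claim 1: $\opt(\cD_T)\le\theta<\opt(\cD_0)$.} If some $w_i\le0$, the anchors alone cause a loss of at least $4d^2m^2>\theta$. So let all entries of $\bm w$ be positive, and write $w_{d+1}=w_1$.

Since $\rho>2t^Q$, the scores in block $l$ lie strictly between $l\rho\|\bm w\|_1$ and $(l+1)\rho\|\bm w\|_1$. Each pair of distinct blocks therefore contributes exactly $m^2$ to the loss. Each triple $(i,s,s')\in[d]\times I^2$ gives one pair inside block $2i-1$ and one pair inside block $2i$, namely those that use $a_{i,s}$ and $b_{i,s'}$. At least one of the two is ranked correctly. Both are if and only if
\begin{equation}\label{eq:hit}
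\frac12<\frac{a_{i,s}\,w_i}{b_{i,s'}\,w_{i+1}}<2 .
\end{equation}
Call such a triple a \emph{hit}, and let $h(\bm w)$ be the number of hits. The loss among the block samples is
\[
\binom{2d}{2}m^2+dm^2-h(\bm w)=2d^2m^2-h(\bm w).
\]

Consider $\cD_0$, and suppose that $h(\bm w)\ge d$. Two different hits $(i,s,s')$ and $(i,r,r')$ would put $a_{i,s}b_{i,r'}/(a_{i,r}b_{i,s'})$ in $(1/4,4)$. This ratio is $t^{\ip{\lambda_0}{z}}$ for a short $z$ with $M_1(z)\ne\bm0$. By (b) its exponent is a nonzero integer, which is impossible as $t\ge4$. Hence there is exactly one hit for each $i$. Multiplying the $d$ inequalities \eqref{eq:hit} cancels $\bm w$ and gives $2^{-d}<t^{\ip{\lambda_0}{z(T')}}<2^d$ for some $T'\in I^{2d}$. Again the exponent is a nonzero integer by (b), a contradiction. Thus $\opt(\cD_0)>\theta$.

In $\cD_T$, property (a) says that $\prod_ia_{i,T_i}=\prod_ib_{i,T_{d+i}}$. So there is a positive $\bm w$ with $a_{i,T_i}w_i=b_{i,T_{d+i}}w_{i+1}$ for all $i$, and it has at least $d$ hits. It satisfies $\|\bm w\|_1\le d\,t^{2dQ}w_i$ for all $i$. For large $t$ we thus have $\rho^2w_i>(2d+1)\rho\|\bm w\|_1$, so the positive anchors score above all blocks. The negative anchors score below all other samples. Hence the anchors cause no loss, and $\opt(\cD_T)\le\theta$.

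\smallskip\noindent\textbf{Claim 2: for large $t$, a given test of degree at most $\Delta$ notices at most $\binom{\Delta}{k}$ members of $\cT$.} The samples are affine in $v$. So the test becomes a linear combination of monomials $\rho^qv^\alpha$, where $\alpha$ is a nonnegative integer array with sum at most $\Delta$. On $\cD_0$ this monomial equals $t$ raised to the \emph{weight} $4dQq+\ip{\lambda_0}{\alpha}$. On $\cD_T$ the weight is $4dQq+\ip{\lambda_T}{\alpha}$.

Since $4dQ>2\Delta Q$, monomials with different $q$ are strictly ordered by $q$ on all the datasets. Two monomials $\rho^qv^\alpha$ and $\rho^qv^\beta$ are compared through the short array $\alpha-\beta$.

Group the monomials of the test by their weight on $\cD_0$. By (b), the members of a group also have equal weights on every $\cD_T$. A group whose coefficients sum to zero therefore contributes zero on all the datasets, and we delete it. If no group is left, the test notices nothing. Otherwise fix a monomial $\rho^qv^\alpha$ in the heaviest remaining group. For large $t$, this group determines the sign of the test on $\cD_0$, and on every $\cD_T$ on which it is still strictly heaviest.

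So if the test notices $T$, there is a monomial $\rho^qv^\beta$ with $\ip{\lambda_0}{\alpha-\beta}>0\ge\ip{\lambda_T}{\alpha-\beta}$. By (c), $\alpha_{j,T_j}\ge1$ for at least $k$ rows $j$. The array $\alpha$ has at most $\Delta$ nonzero entries, and any $k$ positions of $T$ determine $T$. This proves the claim.

\smallskip
One value of $t$ serves any finite set of tests. Lemma~\ref{lem:fool} now gives depth $\Omega(m^k)=\Omega(\nu^{2d-\Delta})$.
\end{proof}

\subsection{General tests and one large class}

Theorem~\ref{thm:main} says little when one class is tiny. In that case we can rescale the samples of the other class independently. This reduces any test of degree $d$ to a test on $d$ vectors. A generic linear map then hides everything about these vectors except their determinant.

\begin{theorem}\label{thm:skew}
Let $d\ge2$. For all class sizes, every randomized tree of degree $d$ for LAO in $\R^d$ has depth $\Omega(n^{d-1})$. For large $n$, no randomized tree of degree $d-1$ solves LAO.
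\end{theorem}

\begin{proof}
Negating all samples and swapping the labels preserves $\cK$, so assume $n_+\ge n_-$. Let $J=\{-m,\dots,m\}$, with $m$ as large as possible subject to $2|J|\le n_+$. Let $\cT$ consist of the $d$-element subsets of $J$ with sum zero. Any $d-1$ distinct integers in $[1,m/d]$ extend to a member, so $|\cT|=\Omega(n^{d-1})$.

Let $\bm\gamma(s)=(1,s,\dots,s^{d-2},s^d)$. The vectors at any $d-1$ distinct values of $s$ are independent, and
\begin{equation}\label{eq:vdm}
\det(\bm\gamma(s_1),\dots,\bm\gamma(s_d))=(s_1+\dots+s_d)\prod_{i<l}(s_l-s_i).
\end{equation}
For $j\in J$ we create two positive samples $\bm e_1\pm\bm y_j$, where
\[
\bm y_j=t^{(d+1)^{j+m}}\,G\bm\gamma(s_j).
\]
All other samples, of both classes, lie at $\bm0$. In $\cD_0$ we take $s_j=j+\eta$. In $\cD_T$ we do the same, except that $s_j=j$ for $j\in T$. Given a finite set of tests, we choose the matrix $G$, then a small $\eta\in(0,1/d)$, and then a large $t$.

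\smallskip\noindent\textbf{Claim 1: each test of degree at most $d$ notices at most one $T$, and a test of smaller degree notices none.} View the test as a polynomial in vector variables $\bm y_j$. We may assume that it is nonzero. Split it into parts that are homogeneous in every $\bm y_j$. Different parts are multiplied by different powers of $t$, by the uniqueness of expansions in base $d+1$. Let $g$ be the nonzero part with the highest power. It involves the $\bm y_j$ for $j$ in a set $S$ with $|S|\le d$. For large $t$, the test has the sign of $g((G\bm\gamma(s_j))_{j\in S})$ on each dataset where this number is nonzero.

We show that either $G\mapsto g((G\bm\gamma(j))_{j\in S})$ is a nonzero polynomial, or $|S|=d$ and $g$ is a constant multiple of the determinant. If the $\bm\gamma(j)$, $j\in S$, are independent, then $G$ can send them anywhere, and the first alternative holds. Otherwise $|S|=d$, so $g$ is multilinear. The linear dependency among the $\bm\gamma(j)$ has no zero coefficient. If the first alternative fails, then there are nonzero constants $c_l$ with
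\[
\sum_{l<d}c_l\,g(\bm u_1,\dots,\bm u_{d-1},\bm u_l)=0\qquad\text{for all }\bm u_1,\dots,\bm u_{d-1}\in\R^d.
\]
Only the $l$-th term is quadratic in $\bm u_l$, so each term vanishes identically. The same reasoning applies with any argument in place of the last one. Thus $g$ is alternating, and so it is a multiple of the determinant.

Choose an invertible $G$ at which all the polynomials of the first alternative are nonzero, and such that $\bm e_1$ is not in the span of any $d-1$ of the vectors $G\bm\gamma(j)$. This only excludes the zeros of finitely many nonzero polynomials. For small $\eta$, tests of the first kind notice nothing, by continuity. For a test of the second kind, \eqref{eq:vdm} shows that the sign of $g$ depends only on the sign of $\sum_{j\in S}s_j$. This sum is the integer $\sum_{j\in S}j$ plus a number in $(0,1)$, except on $\cD_T$ with $T=S$. So the test can notice only $T=S$. The second kind does not occur for degree less than $d$.

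\smallskip\noindent\textbf{Claim 2: $\opt(\cD_T)\le\theta<\opt(\cD_0)$ for $\theta=n_-(n_+-|J|-d)$.} Both samples $\bm e_1\pm\bm y_j$ have positive score if and only if $|\bm w^\top\bm y_j|<w_1$. Call such an index $j$ a hit. The loss is at least $n_-(n_+-|J|-h)$ when there are $h$ hits, with equality if $w_1>0$.

In $\cD_0$, any $d$ of the vectors $G\bm\gamma(s_j)$ are independent by \eqref{eq:vdm}. So there is $c>0$, independent of $t$ and $\bm w$, such that among any $d$ indices one has $|\bm w^\top\bm y_j|\ge ct\|\bm w\|_2$. For $t\ge1/c$ there are fewer than $d$ hits. In $\cD_T$, the vectors $\bm y_j$ with $j\in T$ span a hyperplane that misses $\bm e_1$. Its normal with $w_1>0$ has at least $d$ hits.

\smallskip
Lemma~\ref{lem:fool}, with $\kappa=1$ for degree $d$ and $\kappa=0$ for degree $d-1$, completes the proof.
\end{proof}

\subsection{Orientation tests}

\begin{theorem}\label{thm:orient}
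Let $d\ge2$. For all class sizes, every randomized tree for LAO in $\R^d$ that uses only orientation tests has depth $\Omega((n_+n_-)^{d-1})$.
\end{theorem}

\begin{proof}
If $\nu<2d$, use Theorem~\ref{thm:skew}. Otherwise put $a=\lfloor n_+/(2d)\rfloor$ and $b=\lfloor n_-/(2d)\rfloor$. Choose reals such that $1,\pi_1,\dots,\pi_{d-1},\tau_1,\dots,\tau_d,H$ are linearly independent over $\mathbb Q$, with $H$ chosen last and large. Define $\pi_d$ by $\sum_{i=1}^d(\pi_i-\tau_i)=1-ab$, and let
\[
A_i=\pi_i+\{0,b,\dots,(a-1)b\},\qquad B_i=\tau_i-\{0,1,\dots,b-1\},\qquad B=\bigcup_{i=1}^d(B_i\cup-B_i).
\]
Let $\cT$ be the set of tuples $(\alpha_i,\beta_i)_{i\in[d]}\in\prod_i(A_i\times B_i)$ with $\sum_i(\alpha_i-\beta_i)=0$. These correspond to the ways of writing $ab-1$ as an ordered sum of $d$ nonnegative integers. So $|\cT|=\Omega((ab)^{d-1})$. We need two facts.
\begin{enumerate}
\item[(i)] For fixed $i$, the numbers $\alpha-\beta$ with $\alpha\in A_i$ and $\beta\in B\cup\{\pm H\}$ are nonzero and distinct.
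\item[(ii)] Take one such number for $i=d$, and one such number or $0$ for each $i<d$. If their sum is zero, then $0$ was never taken, and the numbers $\alpha$ and $\beta$ used are the $2d$ entries of a unique $T\in\cT$.
\end{enumerate}
For (i), the numbers are irrational. An equality $\alpha-\beta=\alpha'-\beta'$ makes $\beta-\beta'$ an integer multiple of $b$, which forces $\beta=\beta'$. For (ii), $\pi_d$ equals $\sum_l\tau_l-\sum_{i<d}\pi_i$ plus an integer. Cancelling it takes one $\alpha$ from each $A_i$ with $i<d$ and one $\beta$ from each $B_l$.

\smallskip\noindent\textbf{The datasets.} Let $\eta>0$ be small and $\delta=\eta/(2d)$. In $\cD_0$, put $\hat\alpha=\alpha+\eta$ for $\alpha\in\bigcup_iA_i$ and $\hat\beta=\beta-\eta$ for $\beta\in\bigcup_iB_i$. In $\cD_T$ do the same, but leave the entries of $T$ unmoved. Extend the notation by $\widehat{-\beta}=-\hat\beta$ and $\widehat{\pm H}=\pm H$. Let $\bm f_i=\bm e_i$ for $i<d$, and $\bm f_d=-(\bm e_1+\dots+\bm e_{d-1})$. The \emph{core} samples are
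\[
\text{positive: }\ \delta\bm e_d\pm(\bm f_i+\hat\alpha\bm e_d)\quad(i\in[d],\ \alpha\in A_i),\qquad\text{negative: }\ \hat\beta\bm e_d\quad(\beta\in B).
\]
The remaining positive samples lie at $H\bm e_d$, and the remaining negative samples at $-H\bm e_d$.

\smallskip\noindent\textbf{Claim 1: each orientation test notices at most one $T$.} Up to a fixed sign, each column of the test is either a positive multiple of $\bm e_d$ or a vector $\bm f_i+\zeta\bm e_d$. In the latter case, either $\zeta=0$ and $i<d$, or $\zeta=\hat\alpha-\hat\beta\pm\delta$ with $\alpha,\beta$ as in (i).

If some column is a multiple of $\bm e_d$, expansion along it shows that the sign is the same on all the datasets.

Next suppose that two columns $\bm f_i+\zeta\bm e_d$ and $\bm f_i+\zeta'\bm e_d$ share the index $i$. Then the test is a constant times $\zeta-\zeta'$. By (i), this difference either has a nonzero limit as $\eta\to0$, or equals the same one of $0,\pm2\delta$ on all the datasets. For small $\eta$ the test notices nothing.

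Otherwise every index occurs once, and the test is $\pm(\zeta_1+\dots+\zeta_d)$. If this sum has a nonzero limit, it notices nothing. If the limit is zero, take $T$ from (ii). On every dataset other than $\cD_T$, some entry of $T$ has been moved, so the sum is at least $\eta-d\delta>0$. Thus the test can notice only $T$.

\smallskip\noindent\textbf{Claim 2: $\opt(\cD_T)\le\theta<\opt(\cD_0)$ for $\theta=2d^2ab-d$.} The differences between core samples of opposite classes form $2d^2ab$ couples $\delta\bm e_d\pm(\bm f_i+(\hat\alpha-\hat\beta)\bm e_d)$. A couple causes no loss exactly when
\begin{equation}\label{eq:slab}
|\bm w^\top\bm f_i+(\hat\alpha-\hat\beta)w_d|<\delta w_d ,
\end{equation}
and we then call it a hit. If $w_d>0$, every other couple causes a loss of exactly one.

A loss of at most $\theta$ on $\cD_0$ requires $d$ hits. Then $w_d>0$, and we may assume $w_d=1$. For small $\eta$, fact (i) allows only one hit for each $i$. Adding up \eqref{eq:slab} and using $\sum_i\bm f_i=\bm0$ gives $|\sum_i(\hat\alpha_i-\hat\beta_i)|<\eta/2$. But this sum either has a nonzero limit or, by (ii), equals $2d\eta$. For small $\eta$ this is a contradiction.

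On $\cD_T$ with $T=(\alpha_i,\beta_i)_i$, take $w_d=1$ and $w_i=\beta_i-\alpha_i$ for $i<d$. This gives $d$ hits. Since $H$ is large, the samples outside the core cause no loss.

\smallskip
Lemma~\ref{lem:fool} with $\kappa=1$ proves the theorem.
\end{proof}

\section{Matching methods for LAO}\label{sec:upper}

Both trees in this section find the signs of all members of $\cF$. We first check that this is enough.

\begin{lemma}\label{lem:enough}
The signs of all orientation tests determine $\opt(\cD)$, together with a largest set of pairs that one classifier can rank correctly.
\end{lemma}

\begin{proof}
A sublist of $\cK$ lies in an open halfspace $\{\bm u:\bm w^\top\bm u>0\}$ if and only if its convex hull misses $\bm0$. Equivalently, it contains no minimal linearly dependent sublist whose dependency has coefficients of one sign. A sublist is independent exactly when coordinate vectors complete it to a matrix with nonzero determinant. So the orientation signs reveal the minimal dependent sublists. Given one of them, delete a member and complete the rest to a basis by coordinate vectors. Cramer's rule expresses the coefficients of the deleted member in this basis as ratios of orientation tests, so their signs are known too.
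\end{proof}

\subsection{Using orientation tests only}

\begin{theorem}\label{thm:sort}
For $d\ge2$, LAO in $\R^d$ has a deterministic tree of depth $\cO((n_+n_-)^{d-1}+n\log n)$ that uses only orientation tests.
\end{theorem}

\begin{proof}
All vectors below are members of $\cK$ or coordinate vectors. For each $(d-2)$-tuple $W$ of them, write $[\bm u,\bm u']=\det(W,\bm u,\bm u')$. First test $[\bm u,\bm e_l]$ for all $W$, $\bm u$ and $l$. This takes $\cO((n_+n_-)^{d-1})$ tests.

Fix $W$. If all $[\bm e_l,\bm e_{l'}]$ vanish, then the bracket is identically zero. Otherwise choose coordinate vectors $\bm e,\bm e'$ with $[\bm e,\bm e']>0$. We have the identity
\[
[\bm e,\bm e'][\bm u,\bm u']=[\bm u,\bm e'][\bm e,\bm u']-[\bm u',\bm e'][\bm e,\bm u].
\]
If $[\bm u,\bm e']$ or $[\bm u',\bm e']$ is zero, the sign of $[\bm u,\bm u']$ is already known. If neither is zero, testing it is equivalent to comparing the slopes $[\bm e,\bm u]/[\bm u,\bm e']$ and $[\bm e,\bm u']/[\bm u',\bm e']$.

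It remains to sort the $\cO((n_+n_-)^{d-1})$ items $(W,\bm u)$ that have a slope, first by a fixed order on the tuples $W$ and then by slope. Each comparison costs at most one orientation test. The result is determined by the type of $\cD$, so there are $2^{\cO(n\log n)}$ possible orders. Apply Lemma~\ref{lem:fredman}.
\end{proof}

\subsection{Using comparison tests}

\begin{theorem}\label{thm:upper}
For $d\ge2$ and all class sizes, LAO in $\R^d$ has a deterministic tree of depth $\cO(n^d)$ that uses only comparison tests.
\end{theorem}

Consider the matrix whose columns are the $n$ samples and the $d$ coordinate vectors. It has
\[
R=\binom{n+d}{d}=\Theta(n^d)
\]
maximal minors, and $R\ge n^2/2$. By multilinearity, every member of $\cF$ is a signed sum of at most $2^d$ of these minors. So there are many linear relations among the orientation tests. Our goal is to find all their signs with $\cO(R)$ comparisons.

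Call a sequence $0=h_0,h_1,\dots,h_r$ in $\cF$ a \emph{chain}, and call the differences $g_j=h_j-h_{j-1}$ its \emph{links}. The chain is \emph{irredundant} if no $h_i$ with $i\ge1$ is, as a polynomial, a nonnegative combination of $g_1,\dots,g_{i-1}$. The next lemma is the pigeonhole argument of \citet{klm}.

\begin{lemma}\label{lem:chain}
An irredundant chain has length $r=\cO(R)$.
\end{lemma}

\begin{proof}
Suppose that two different subsets of the links have the same sum. Let $i$ be the largest index in just one of them. Then $g_i=\sum_{j<i}c_jg_j$ with $c_j\in\{0,\pm1\}$. Hence $h_i=\sum_{j<i}(1+c_j)g_j$, which contradicts irredundancy. So the $2^r$ subset sums are distinct. Each is an integer combination of the $R$ minors, with a coefficient vector of $\ell_1$-norm at most $2^{d+1}r$. Therefore
\[
2^r\le2^R\binom{R+2^{d+1}r}{R}\le\big(6(1+2^{d+1}r/R)\big)^R .
\]
Taking $R$-th roots bounds $r/R$ in terms of $d$.
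\end{proof}

The main step is to resolve a batch that is polynomially larger than $R$ at cost only $\cO(R)$. Because there are few types, a sample of the batch predicts its order up to few errors. We scan the batch in the predicted order and discard both members of each inversion that we meet, as in sorting nearly sorted lists \citep{cook}. The procedure is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Finding the signs of a batch $S\subseteq\cF$ on an unknown dataset $\cD$}\label{alg}
\begin{algorithmic}[1]
\STATE Sort $\{0\}\cup S_0\cup-S_0$ by value on $\cD$, where $S_0\subseteq S$ is fixed in Lemma~\ref{lem:batch}
\STATE Choose any dataset $\cD'$ that gives the same order, including ties
\STATE Start with the chain $h_0=0$; below, $h_r$ is the current last member of the chain
\FOR{$f\in S$, in nondecreasing order of $|f(\cD')|$}
\STATE Choose $h\in\{f,-f\}$ with $h(\cD')\ge0$
\IF{$h$ is a nonnegative combination of the current links}
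\STATE Deduce the sign of $h(\cD)$ without a test
\ELSE
\STATE Test $h$ and $h-h_r$ on $\cD$
\STATE \textbf{if} $h(\cD)\ge h_r(\cD)$ \textbf{then} append $h$ to the chain
\STATE \textbf{else} discard $h$, and remove $h_r$ unless $r=0$ \hfill $\triangleright$ a failure
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:batch}
For every $S\subseteq\cF$ with $|S|\le Rn^{1/3}$, there is a tree of comparison tests of depth $\cO(R)$ that finds the signs of all members of $S$.
\end{lemma}

\begin{proof}
Two types \emph{conflict} on $E\subseteq S$ if they order $\{0\}\cup E\cup-E$ differently. They are \emph{far} if they conflict on each of $R$ pairwise disjoint sets of size at most two.

Put each member of $S$ into $S_0$ independently with probability $n^{-1/3}$. Two far types fail to conflict on $S_0$ with probability at most $(1-n^{-2/3})^R\le\exp(-n^{4/3}/2)$. There are $2^{\cO(n\log n)}$ pairs of types, and $|S_0|\le2R$ with probability at least $1/2$. So we can fix $S_0$ with $|S_0|\le2R$ on which every two far types conflict.

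Now run Algorithm~\ref{alg}. Line~1 costs $\cO(R+n\log n)=\cO(R)$ tests by Lemma~\ref{lem:fredman}. The types of $\cD$ and $\cD'$ do not conflict on $S_0$, so they are not far.

The chain changes only at its end, so it is always irredundant. Each of its links has been tested and is nonnegative on $\cD$. A nonnegative combination of links is therefore positive on $\cD$ if it gives positive weight to a positive link, and it is zero otherwise. Hence all the signs are found correctly.

At a failure we have $h_r(\cD')\le h(\cD')$ but $h_r(\cD)>h(\cD)$. So the two types conflict on the one or two members of $S$ involved, and these members are never used again. As the types are not far, there are fewer than $R$ failures. The number of appends is at most the number of failures plus the final length of the chain, which is $\cO(R)$ by Lemma~\ref{lem:chain}. The loop makes two tests for each append or failure and no others.
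\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The tree works in rounds. Let $U\subseteq\cF$ be the set of tests whose signs are unknown at the start of a round. Let $D=\cO(R)$ be the depth bound of Lemma~\ref{lem:batch}.

A \emph{record} is a list of at most $D$ comparison tests with outcomes. There are $\exp(\cO(R\log n))$ records. For a record $\omega$, let $U(\omega)$ be the set of $f\in U$ that take at least two different signs on datasets consistent with $\omega$. Call $U(\omega)$ \emph{large} if $|U(\omega)|>n^{-1/4}|U|$.

Draw $\lfloor Rn^{1/3}\rfloor$ members of $U$ uniformly and independently. They all miss a given large set with probability at most $\exp(-Rn^{1/12}/2)$. By a union bound, some $S\subseteq U$ with $|S|\le Rn^{1/3}$ meets every large set $U(\omega)$.

Run the tree of Lemma~\ref{lem:batch} for this $S$, and let $\omega$ be the record of the run. Every dataset consistent with $\omega$ reaches the same leaf, so $U(\omega)\cap S=\emptyset$. Hence $U(\omega)$ is not large. The round has reduced the number of unknown signs by a factor of $n^{1/4}$ with $\cO(R)$ tests. Since $|\cF|\le n^{2d}$, all signs are known after $8d+1$ rounds. Lemma~\ref{lem:enough} finishes the proof.
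\end{proof}

\begin{corollary}\label{cor}
For fixed $d\ge2$, an optimal linear AUC classifier can be computed by an algebraic computation tree of depth
\[
\cO\big(\min\{n^d,\ (n_+n_-)^{d-1}+n\log n\}\big).
\]
For $d=2$, this is $o(n_+n_-\log(n_+n_-))$ as $\nu\to\infty$.
\end{corollary}

\begin{proof}
This model also counts arithmetic operations. Each test in Theorems~\ref{thm:sort} and~\ref{thm:upper} takes $\cO(1)$ of them. At a leaf, Lemma~\ref{lem:enough} gives an optimal sublist of $\cK$. We solve $\bm w^\top\bm u\ge1$ for all $\bm u$ in this sublist. Linear programming in fixed dimension takes a linear number of operations \citep{megiddo}, here $\cO(n_+n_-)$, which is within both bounds. The last statement follows from $n_+n_-\ge\nu n/2$.
\end{proof}

\section{Conclusion and future work}\label{sec:end}

In fixed dimension, the cost of AUC-opt is within a logarithmic factor of the best possible for trees of orientation tests. For a bounded class ratio, comparing determinants reduces the depth to order $n^d$, and no other tests of degree at most $d$ reduce it by more than a constant factor.

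Three questions remain. First, when $\nu$ is unbounded but $o(n)$, our bounds for degree $d$ do not meet. Is the upper bound of Corollary~\ref{cor} the right depth there too? Second, our lower bound weakens as the degree grows and says nothing from degree $2d$ on. Can tests of higher degree solve the balanced planar problem with $o(n^2)$ queries? Third, the tree of Theorem~\ref{thm:upper} is nonuniform. An algorithm with running time close to $n^d$ would improve on AUC-opt polynomially for balanced data in every dimension $d\ge3$.

\end{document}
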